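\documentclass[a4paper,12pt,number]{elsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\BD}{\mathcal{BD}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\begin{frontmatter}

\title{Accurate Bidiagonal Decomposition of Real Powers of Totally Positive Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bidiagonal decomposition of a nonsingular totally positive matrix $A$ of order $n$ is shown to determine the minors and the singular values of the real power $A^t$ to high relative accuracy, uniformly in $A$, if and only if $t$ is an integer or $|t|\ge n-2$. For every $t\ge n-2$ with a finite binary expansion, we give an algorithm that obtains the bidiagonal decomposition of $A^t$ with high relative accuracy from the bidiagonal decomposition and the eigenvalues of $A$. It subtracts no floating point numbers and needs $\mathcal{O}(n^3)$ operations per binary digit of $t$.
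\end{abstract}
\end{frontmatter}

\section{Introduction}

A real matrix is \emph{totally positive} (TP) if its minors are nonnegative, and \emph{strictly totally positive} (STP) if they are positive (see \cite{A,Pi}). These matrices are often very ill-conditioned, but many of their properties are well determined by their bidiagonal decomposition. A quantity is computed with \emph{high relative accuracy} (HRA) if its relative error is bounded by a multiple of the unit round-off $u$, with a factor that does not depend on the precision. Koev \cite{K1,K2} showed that the eigenvalues, the singular values and the inverse of a nonsingular TP matrix can be computed with HRA from its bidiagonal decomposition. He also obtained with HRA the decompositions of products, submatrices and Schur complements. Much later work has sought the decompositions of particular families.

One of these families suggests a general problem. Delgado, Orera and Pe\~na \cite{DOP} found the bidiagonal decomposition of the generalized Pascal matrices $P_{m,\lambda}[x]$, of order $m+1$. They proved that such a matrix is TP exactly when $x$ is a nonnegative integer multiple of $|\lambda|$ or $x\ge(m-1)|\lambda|$. For $\lambda\ne0$, these matrices are the real powers of a single TP matrix (see Section \ref{sec.ex}), and the threshold is an instance of a general fact. Johnson and Walch \cite{JW} gave the lower bound $n-2$ for the critical exponent of STP matrices of order $n$. Recently, Xie \cite{X} proved that $A^t=\exp(t\log A)$ is TP for every nonsingular TP matrix $A$ of order $n$ if and only if $t$ is a nonnegative integer or $t\ge n-2$. It is natural to ask whether all these powers admit accurate computations.

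Total positivity of $A^t$ does not answer this question. The proof in \cite{X} writes the corner minors as positive sums with exponentially many terms, built from eigenvectors of auxiliary matrices, and reaches the remaining minors by continuity in $t$. The spectral decomposition of $A$ leads to cancellation. Square roots of $A$ cannot be used either: we shall see that, for $n\ge3$, not even the norm of $A^{1/2}$ is well determined by the bidiagonal decomposition of $A$. Accurate square roots are available for M-matrices \cite{BIMM}, but we know of no accurate algorithm for noninteger powers of general TP matrices.

This paper solves the problem for nonsingular TP matrices. If $t$ is an integer or $|t|\ge n-2$, small relative changes in the bidiagonal decomposition of $A$ cause small relative changes in all minors and singular values of $A^t$, with a bound independent of $A$. For every other $t$ this fails, even for the largest singular value (Theorem \ref{th.cond}). If $t\ge n-2$ has a finite binary expansion, as every binary floating point number does, then the bidiagonal decomposition of $A^t$ can be computed with HRA (Theorem \ref{th.alg}). The algorithm needs the eigenvalues of $A$, which are provided by \cite{K1}, but no eigenvectors. Zero minors and multiple eigenvalues are allowed. The error bounds are polynomial in $n$, and we do not optimize their degree.

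The main tool is a factorization of $A^t$, for STP $A$ and $n-2<t<n-1$, into five TP matrices and a unit upper triangular one (Theorem \ref{th.fact}). Each TP factor depends only on the eigenvalues of $A$, or is a subtraction-free rational function of its bidiagonal decomposition. The changes of basis behind it are matrix versions of the twist of \cite{BFZ} and of the flips of positive configurations of flags in \cite{FG}. The spectral factors involve generalized Vandermonde determinants. For integer exponents, these were computed accurately in \cite{DK}, and with a cost logarithmic in the exponents, for fixed order, in \cite{FGNS}. For fractional exponents we adapt the scaling and squaring of divided differences of \cite{MNP}.

Section 2 collects the auxiliary results. In Section 3 we construct the factorization and show how to compute its factors. Section 4 contains the perturbation theorem and the algorithm. Section 5 presents examples, including the Pascal and lattice path matrices of \cite{DOP}, and Section 6 gives the conclusions.

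\section{Auxiliary results and basic definitions}

Throughout, $n\ge2$, and $n^{O(1)}$ stands for a quantity bounded by $n^c$ with an absolute constant $c$. Each arithmetic operation or square root has relative error at most $u\le1/2$, and there is no overflow or underflow. An algorithm is \emph{subtraction-free} if it only adds, multiplies and divides nonnegative numbers, and only branches on whether a number is zero. Exact bookkeeping with integers is allowed. By ``a factor $e^{\pm\eta}$'' we mean a factor in $[e^{-\eta},e^{\eta}]$.

We write $i{:}j=\{i,\dots,j\}$. The submatrix of $M$ with rows $\alpha$ and columns $\beta$ is $M[\alpha|\beta]$, and $M[\alpha]=M[\alpha|\alpha]$. Let $R$ be the reversal matrix, $S=\diag(1,-1,1,\dots)$, $M^\sharp=SM^{-1}S$ and $E_i(x)=I+xe_ie_{i-1}^T$. Let $\cB$ be the group of nonsingular upper triangular matrices and $\cU$ its subgroup with unit diagonal. If the leading principal minors of $M$ are nonzero, $\ell(M)$ denotes the unique lower triangular matrix in $M\cU$.

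\begin{thm}\label{th.BD} (cf. \cite{GP1,GP2})
A nonsingular matrix $M$ is TP if and only if $M=L\diag(p_{11},\dots,p_{nn})\widetilde L^T$, where $p_{ii}>0$,
\begin{equation}\label{eq.BD}
L=\prod_{j=1}^{n-1}E_n(m_{nj})E_{n-1}(m_{n-1,j})\cdots E_{j+1}(m_{j+1,j}),\qquad m_{ij}\ge0,
\end{equation}
and $\widetilde L$ has the same form with parameters $\widetilde m_{ij}\ge0$. The factorization is unique if $m_{ij}=0$ implies $m_{hj}=0$ for $h>i$, and likewise for $\widetilde m_{ij}$. In that case the parameters are the multipliers and diagonal pivots of the Neville eliminations of $M$ and $M^T$, which need no row exchanges. The matrix is STP if and only if all parameters are positive.
\end{thm}

The array of these $n^2$ parameters is the \emph{bidiagonal decomposition} $\BD(M)$. For $a,b\ge0$ and $a+b\le n$, put $\Delta_{ab}(M)=\det M[a+1{:}a+b\,|\,1{:}b]$, with $\Delta_{a0}=1$. Then
\begin{equation}\label{eq.init}
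\Delta_{ab}=\prod_{j=1}^b\Big(p_{jj}\prod_{i=j+1}^{j+a}m_{ij}\Big),\qquad
p_{bb}=\frac{\Delta_{0b}}{\Delta_{0,b-1}},\qquad
m_{a+b,b}=\frac{\Delta_{ab}\Delta_{a-1,b-1}}{\Delta_{a-1,b}\Delta_{a,b-1}},
\end{equation}
the last formula holding when its denominator is nonzero.

A lower triangular matrix $L$ is called \emph{$\Delta$STP} if all $\Delta_{ab}(L)$ are positive. It is then TP, and all its minors $\det L[\alpha|1{:}k]$ are positive (see \cite{A,Pi}). By \eqref{eq.init}, a nonsingular lower triangular TP matrix is $\Delta$STP if and only if its \emph{corner minors} $\Delta_{n-b,b}$ are positive. Hence its product with a $\Delta$STP matrix is always $\Delta$STP.

For TP matrices $M,M'$ of the same size, let $\rho(M,M')$ be the least $\eta\in[0,\infty]$ such that every minor of $M'$ is the corresponding minor of $M$ times a factor $e^{\pm\eta}$. We say that $\BD(M)$ is computed \emph{with error $\eta$} if the result is $\BD(M')$ with $\rho(M,M')\le\eta$.

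\begin{lem}\label{lem.rho}
\begin{itemize}
\item[i)] $\rho(M_1M_2,M_1'M_2')\le\rho(M_1,M_1')+\rho(M_2,M_2')$.
\item[ii)] If $M,M'$ are nonsingular and the entries of their bidiagonal decompositions differ by factors $e^{\pm\eta}$, then $\rho(M,M')\le n^2\eta$.
\item[iii)] If $M,M'$ are nonsingular and $\rho(M,M')\le\eta$, then the entries of their bidiagonal decompositions differ by factors $e^{\pm4\eta}$. Their ordered eigenvalues and singular values differ by factors $e^{\pm2\eta}$.
\end{itemize}
\end{lem}
\begin{pf}
Part i) follows from the Cauchy--Binet formula. It implies ii), because the minors of $E_i(x)$ are $0$, $1$ or $x$.

For iii), let $p_{ij}$, $i\ge j$, be the $(i,j)$ entry after $j-1$ steps of the Neville elimination of $M$. Put $r(i,1)=0$. Put $r(i,j+1)=r(i,j)$ if $m_{ij}=0$, and $r(i,j+1)=\max\{r(i,j),r(i-1,j)+1\}$ otherwise. After $j-1$ steps, row $i$ is the original row plus a combination of the $r=r(i,j)$ preceding original rows, and these $r$ rows are independent on the columns $1{:}j-1$. This follows by induction on $j$, since $m_{ij}\neq0$ implies $p_{i-1,j}\ne0$. So, for some $\beta\subseteq1{:}j-1$,
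\[
p_{ij}=\det M[i-r{:}i\,|\,\beta\cup\{j\}]\,/\det M[i-r{:}i-1\,|\,\beta].
\]
As $M'$ has the same zero minors, induction on $j$ shows that the same $r$ and $\beta$ serve for $M'$. Each multiplier is $0$ or $p_{ij}/p_{i-1,j}$, and the same argument applies to $M^T$. This proves the first claim. The product of the $k$ largest eigenvalues (singular values) is the spectral radius (spectral norm) of the $k$th compound matrix. Both are monotone on nonnegative matrices, which gives the second claim.
\end{pf}

\begin{thm}\label{th.Koev} (cf. \cite{K1,K2})
Let $M$ be a nonsingular TP matrix and $x\ge0$. From $\BD(M)$, the bidiagonal decomposition of the left or right product of $M$ by $E_i(x)$ or $E_i(x)^T$ can be computed with $\mathcal{O}(n)$ subtraction-free operations. For the product by a positive diagonal matrix, $\mathcal{O}(n^2)$ operations suffice.
\end{thm}

These updates consist of local exchanges of adjacent factors, each involving a bounded number of parameters. Rounding in one exchange multiplies a bounded number of parameters of an intermediate factorization by factors $e^{\pm\mathcal{O}(u)}$. By Lemma \ref{lem.rho} i), each update therefore has error $n^{O(1)}u$.

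The next lemma allows us to replace zeros by a symbol $\varepsilon$. It uses the familiar arithmetic of leading terms.

\begin{lem}\label{lem.eps}
Suppose that some data of a subtraction-free algorithm equal $\varepsilon>0$, the others being fixed. Suppose that, whatever the rounding errors, it computes $\BD(M_\varepsilon)$ with error $\eta+o(1)$, and that $M_\varepsilon$ tends to a nonsingular matrix $M$ as $\varepsilon\to0$. Then $\BD(M)$ can be computed with error $\eta+n^{O(1)}u$, at the same order of cost plus $\mathcal{O}(n^3)$ operations.
\end{lem}
\begin{pf}
For fixed rounding errors, every nonzero intermediate quantity has the form $c\varepsilon^k(1+o(1))$, with $c>0$ and $k\in\mathbb{Z}$. Run the algorithm on the pairs $(c,k)$. In a sum of two terms with different $k$, keep the one with the smaller $k$. A rounded run on pairs gives the leading terms of a rounded run on the actual data.

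The pivots of $M_\varepsilon$ have positive limits. Its multipliers are bounded, because $\sum_jm_{ij}$ is the $(i,i-1)$ entry of the matrix \eqref{eq.BD}, which converges. By Lemma \ref{lem.rho} iii), the computed parameters are bounded too, and the computed pivots stay away from zero. So they have limits, which can be read from the pairs. These limits define a nonsingular TP matrix $M'$ with $\rho(M,M')\le\eta$. We obtain $\BD(M')$ by multiplying its factors with Theorem \ref{th.Koev}.
\end{pf}

\begin{defn}
A map $\Phi$, whose arguments and values are nonsingular TP matrices of order at most $n$, is \emph{stable} if it has two properties. It is Lipschitz for $\rho$ with constant $n^{O(1)}$. Moreover, the bidiagonal decomposition of its value can be computed from those of its arguments with $\mathcal{O}(n^3)$ subtraction-free operations and error $n^{O(1)}u$.
\end{defn}

The domains of our maps are defined by the vanishing or nonvanishing of minors, so they are preserved by perturbations of finite size $\rho$. A composition of a bounded number of stable maps is stable.

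We need three operations on triangular matrices. For a $\Delta$STP matrix $L$, let $L^\circ=\ell(RLS)$. The signs produced by $R$ and $S$ cancel in the minors with initial columns, so that
\begin{equation}\label{eq.rev}
\det L^\circ[\alpha|1{:}k]=\det L[\{n+1-i:\ i\in\alpha\}\,|\,1{:}k].
\end{equation}
Thus $L^\circ$ is $\Delta$STP. Let $\tau(L)\in\cU$ be obtained from $RL^\circ R$ by dividing each column by its diagonal entry. This matrix is TP, and $RLS\in L^\circ\cU$ gives
\begin{equation}\label{eq.tau}
L\in\tau(L)R\cB.
\end{equation}
Finally, let $L_1$ be a nonsingular lower triangular TP matrix and let $L_2$ be $\Delta$STP. We define the lower triangular matrix $L_1\diamond L_2$ by
\begin{equation}\label{eq.dia}
L_1\tau(L_2)=U\,(L_1\diamond L_2),\qquad U\in\cU.
\end{equation}
With $M=L_1\tau(L_2)$, it equals $R\,\ell(RM^TR)^TR$, so it exists and is TP. Multiplication on either side by a matrix of $\cU$ preserves the corner minors. Hence $L_1\diamond L_2$ is $\Delta$STP whenever $L_1$ is.

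\begin{lem}\label{lem.stable}
The following maps are stable: the product, $M^T$, $RMR$, $M^\sharp$, $\ell(M)$, the extraction of a nonsingular submatrix, $L^\circ$, $\tau(L)$ and $L_1\diamond L_2$.
\end{lem}
\begin{pf}
The minors of $M^\sharp$ are minors of $M$ divided by $\det M$. Together with Lemma \ref{lem.rho} and \eqref{eq.init}, this gives all the Lipschitz bounds.

The decompositions of $M^T$ and $\ell(M)$ are read from $\BD(M)$. A product, $RMR$ and $M^\sharp$ are products of $\mathcal{O}(n^2)$ known elementary factors and at most two diagonal ones, so Theorem \ref{th.Koev} applies. For $L^\circ$ we use \eqref{eq.init} and \eqref{eq.rev}. The maps $\tau$ and $\diamond$ are compositions of the preceding ones and a diagonal scaling.

To delete row $i$, multiply on the left by the bidiagonal matrix with rows $e_j^T$ for $j<i$ and $\varepsilon e_j^T+e_{j+1}^T$ for $j\ge i$, where $e_{n+1}=0$. This costs $\mathcal{O}(n^2)$ operations, and columns are treated in the same way. After at most $2n$ such products, the desired submatrix is the limit of a leading principal submatrix, whose decomposition is a leading block of the full one. Now apply Lemma \ref{lem.eps}.
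\end{pf}

We shall also use the following identity, for matrices $F,G$ with nonzero leading principal minors and $k=a+b$:
\begin{equation}\label{eq.link}
\Delta_{ab}\big(\ell(F)^{-1}\ell(G)\big)=\frac{\det\big(F[1{:}k|1{:}a],\ G[1{:}k|1{:}b]\big)}{\det F[1{:}k]}.
\end{equation}
To prove it, multiply the matrix in the numerator on the left by $\ell(F)[1{:}k]^{-1}$. Its first $a$ columns become unit upper triangular.

\section{Bidiagonal decomposition of real powers}

\subsection{Krylov matrices}

For nonsingular TP matrices $A_1,A_2$ of order $n$, consider the $n\times r$ matrix
\[
K_r(A_1,A_2)=(e_1,\ A_1e_1,\ A_1A_2e_1,\ A_1A_2A_1e_1,\ \dots).
\]
We abbreviate $K_r(A,A)$ to $K_r(A)$. We have $K_{r+1}(A_1,A_2)=(e_1,\,A_1K_r(A_2,A_1))$, and each minor of $(e_1,M)$ is $0$, $1$ or a minor of $M$. By induction, $K_r(A_1,A_2)$ is TP and
\begin{equation}\label{eq.kry}
\rho\big(K_r(A_1,A_2),K_r(A_1',A_2')\big)\le r\max_i\rho(A_i,A_i').
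\end{equation}
If $A$ is STP, all minors $\det K_r(A)[1{:}k|\beta]$ are positive. Indeed, if this holds for $r$, then $AK_r(A)$ is STP by the Cauchy--Binet formula, and so it holds for $r+1$.

\begin{lem}\label{lem.kry}
\begin{itemize}
\item[i)] The map $\ell(K_n(A_1,A_2))$ is stable on the pairs for which $K_n(A_1,A_2)$ is nonsingular.
\item[ii)] If $A$ is STP and $K=K_n(A)$, then $Q=\ell(K)^{-1}\ell(A^{2n-1}K)$ is $\Delta$STP. The map $A\mapsto Q$ is stable, except that its cost is $\mathcal{O}(n^3\log n)$.
\end{itemize}
\end{lem}
\begin{pf}
By \eqref{eq.link}, each $\Delta_{ab}(Q)$ is a quotient of two positive minors of $K_{3n-1}(A)$. So $Q$ is $\Delta$STP, and both Lipschitz bounds follow from \eqref{eq.kry} and Lemma \ref{lem.rho}.

For the computation we apply the Hessenberg reduction of \cite{K1} to a pair of matrices. Start with $L=I$. At step $k=1,\dots,n-2$, the multipliers of both matrices satisfy $m_{ij}=0$ for $j<k$ and $i>j+1$. For $s=1,2$, form
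\[
B_s=E_n(m_{nk})\cdots E_{k+2}(m_{k+2,k})
\]
with the multipliers of $A_s$. It commutes with the factors that precede it in \eqref{eq.BD}. Hence $A_s=B_sA_s'$, where $\BD(A_s')$ is obtained by setting these multipliers to zero. Replace $(L,A_1,A_2)$ by $(LB_1,A_1'B_2,A_2'B_1)$. Right multiplication by $B_s$ does not alter the first $k$ columns, so the hypothesis of the next step holds. Since $B_se_1=e_1$, the product $LK_r(A_1,A_2)$ does not change. When $A_1=A_2$, only one copy is kept.

After $\mathcal{O}(n^3)$ operations we have a unit lower triangular TP matrix $L$ and upper Hessenberg TP matrices $H_1,H_2$. Rounding changes each of the three matrices by $n^{O(1)}u$ at each step. So, by \eqref{eq.kry}, the computed matrices satisfy
\begin{equation}\label{eq.hess}
\rho\big(K_r(A_1,A_2),\,LK_r(H_1,H_2)\big)\le r\,n^{O(1)}u,
\end{equation}
where $A_1,A_2$ are the original matrices.

The matrix $K_n(H_1,H_2)$ is upper triangular. Its diagonal part $D$ consists of products of subdiagonal entries $m_{j+1,j}p_{jj}$ of $H_1$ and $H_2$. Thus $\ell(LK_n(H_1,H_2))=LD$, and i) follows from \eqref{eq.hess}.

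In case ii) we have $H_1=H_2=H$, and we compute $D^{-1}\ell(H^{2n-1})D$ by binary powering. This is the matrix $Q$ associated with $LHL^{-1}$, whose Krylov matrices are $LK_r(H)$. Its minors $\Delta_{ab}$ are therefore the same quotients of minors as before, now taken in $LK_{3n-1}(H)$. The error bound follows from \eqref{eq.hess}.
\end{pf}

\subsection{The spectral factors}

Let $\lambda_1,\dots,\lambda_n$ be distinct positive numbers. Put $\Lambda=\diag(\lambda_i)$, $\pi_k=\lambda_1\cdots\lambda_k$,
\[
V=(\lambda_i^{j-1})_{1\le i,j\le n},\qquad V^-=\big((-1)^{j-1}\lambda_i^{1-j}\big)_{1\le i,j\le n},
\]
and define the lower triangular matrices
\begin{equation}\label{eq.WC}
W(t)=\ell(V)^{-1}\Lambda^t\,\ell(V^-),\qquad C=\ell(V^-)^{-1}\Lambda\,\ell(V).
\end{equation}

\begin{lem}\label{lem.W}
Let $t=n-2+\theta$ with $0<\theta<1$. Then $W(t)$ and $C$ are $\Delta$STP. If the $\lambda_i$ change by factors $e^{\pm\eta}$, both matrices move by at most $n^{O(1)}\eta$ in the distance $\rho$. For rational $\theta$, these statements extend by continuity to positive $\lambda_i$ that need not be distinct.
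\end{lem}
\begin{pf}
Put $x_i=i-1$ and $y_j=t-j+1$ for $1\le i,j\le n$. These numbers form the set
\[
\mathcal{E}=\{y_n<x_1<y_{n-1}<x_2<\dots<y_1<x_n\}.
\]
The hypothesis $t>n-2$ gives
\begin{equation}\label{eq.order}
x_i<y_j\quad\text{whenever } i+j\le n.
\end{equation}
Let $\alpha_{ab}=\{x_1,\dots,x_a\}\cup\{y_1,\dots,y_b\}$ and $k=a+b\le n$. Apply \eqref{eq.link} and reverse the columns that come from $V^-$, which absorbs their signs. By \eqref{eq.order}, the exponents are then increasing, and
\begin{equation}\label{eq.Wmin}
\Delta_{ab}(C)=\pi_k^{\,b},\qquad
\Delta_{ab}(W(t))=\frac{\det(\lambda_i^{\xi})_{i\le k,\ \xi\in\alpha_{ab}}}{\det(\lambda_i^{\xi})_{i\le k,\ \xi\in\alpha_{k0}}}.
\end{equation}
The last quotient is positive, by the classical sign rule for generalized Vandermonde determinants. So both matrices are $\Delta$STP, and the claims about $C$ follow from \eqref{eq.init}.

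Now let $\theta=r/q$ be rational and put $\mu_i=\lambda_i^{1/q}$. For $\alpha\subseteq\mathcal{E}$ with $k$ elements, define
\begin{equation}\label{eq.Om}
\Omega(\alpha)=\det\big(\mu_i^{q(\xi+1-\theta)}\big)_{i\le k,\ \xi\in\alpha}\Big/\prod_{i<j\le k}(\mu_j-\mu_i).
\end{equation}
The exponents are distinct integers in $[0,qn]$. Hence $\Omega(\alpha)$ is a Schur polynomial in $\mu_1,\dots,\mu_k$. It is nonzero, has nonnegative coefficients and has degree at most $kqn$. Moreover,
\begin{equation}\label{eq.WOm}
\Delta_{ab}(W(t))=\Omega(\alpha_{ab})/\Omega(\alpha_{a+b,0}).
\end{equation}
This gives the continuous extension. It also shows that $\Delta_{ab}(W(t))$ changes by a factor $e^{\pm2n^2\eta}$. This bound does not depend on $q$, so it holds for every $\theta\in(0,1)$ by continuity. We conclude with \eqref{eq.init} and Lemma \ref{lem.rho}.
\end{pf}

\begin{lem}\label{lem.Walg}
Let $t=n-2+\theta$, where $\theta=r/q$, $q=2^\nu$ and $0<r<q$ is an integer. From any positive numbers $\lambda_1,\dots,\lambda_n$, the decomposition $\BD(W(t))$ can be computed with error $\nu n^{O(1)}u$, using $\mathcal{O}(\nu n^3)$ subtraction-free operations and $\mathcal{O}(\nu n)$ square roots.
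\end{lem}
\begin{pf}
Put $\lambda_{n+1}=\dots=\lambda_{2n}=1$, so that \eqref{eq.Om} is defined for all $\alpha\subseteq\mathcal{E}$. Let $J$ be the lower bidiagonal matrix of order $2n$ with diagonal $\mu_1,\dots,\mu_{2n}$ and with ones on the subdiagonal. The computation has three stages.

\emph{The powers $J_1=J^{q-r}$ and $J_2=J^r$.}
Write $J^{2^k}=L_kD_k$, where $L_k$ is unit lower triangular and $D_k=\diag(\lambda_i^{2^{k-\nu}})$. We compute the $D_k$ by successive square roots. Their entries are obtained up to factors $e^{\pm\mathcal{O}(u)}$, since a square root halves the incoming error. Then we use the recurrence
\[
L_{k+1}=L_k(D_kL_kD_k^{-1}).
\]
Denote the computed matrices by $\widehat L_k$. By Lemmas \ref{lem.stable} and \ref{lem.rho}, the multipliers of $\widehat L_{k+1}D_{k+1}$ and $(\widehat L_kD_k)^2$ differ by factors $e^{\pm\eta}$, with $\eta=n^{O(1)}u$. The diagonals of these two matrices coincide.

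Later squarings do not amplify these errors. Indeed, let $L$ have the form \eqref{eq.BD} and let $D$ be a fixed positive diagonal matrix. For every integer $s\geq0$, the minor $\det(LD)^s[\alpha|\beta]$ is a polynomial with nonnegative coefficients in the multipliers. Conjugation by $\diag(\omega^i)$ multiplies every multiplier by $\omega$, so this polynomial is homogeneous of degree $\sum\alpha_i-\sum\beta_i\le4n^2$, whatever $s$ is. Let $r=\sum_k r_k2^k$ be the binary expansion of $r$, and put
\[
\Pi_k=\Big(\prod_{j<k}(\widehat L_jD_j)^{r_j}\Big)(\widehat L_kD_k)^{\lfloor r/2^k\rfloor}.
\]
It follows that $\rho(J^r,\Pi_0)$ and each $\rho(\Pi_k,\Pi_{k+1})$ are at most $4n^2\eta$. The matrix $\Pi_\nu$ is a product of at most $\nu$ available factors. Thus $\BD(J_2)$ is computed with error $\nu n^{O(1)}u$, and so is $\BD(J_1)$.

\emph{A matrix containing all the $\Omega(\alpha)$.}
The $i$th entry of $J^se_1$ is the divided difference of $z^s$ at $\mu_1,\dots,\mu_i$. Index the columns of $M=K_{2n}(J_1,J_2)$ by $\mathcal{E}$. Column $\xi$ is $J^{q(\xi+1-\theta)}e_1$, and so $\Omega(\alpha)=\det M[1{:}|\alpha|\,|\,\alpha]$. Therefore $G=\ell(M^T)$ is $\Delta$STP and
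\[
\Omega(\alpha)=\det G[\alpha\,|\,1{:}|\alpha|].
\]
Since $J_1$ and $J_2$ are lower triangular and commute,
\begin{align*}
\Delta_{2i,b}(G)&=\pi_b^{\,i}\det K_{2n}(J_1,J_2)[1{:}b],\\
\Delta_{2i+1,b}(G)&=\pi_b^{\,i}\det J_1[1{:}b]\,\det K_{2n}(J_2,J_1)[1{:}b].
\end{align*}
Both Krylov matrices are nonsingular, because their determinants are Schur polynomials. Lemma \ref{lem.kry} i) and \eqref{eq.init} now give $\BD(G)$ with error $\nu n^{O(1)}u$, in $\mathcal{O}(n^3)$ operations.

\emph{Extraction of the $\Omega(\alpha_{ab})$.}
Let $c>0$ and let $L$ be a $\Delta$STP matrix with rows indexed by an ordered set $\mathcal{F}$. We say that $(c,L)$ represents the function $f(\alpha)=c\det L[\alpha\,|\,1{:}|\alpha|]$ on the subsets of $\mathcal{F}$. By Lemma \ref{lem.stable}, with $\mathcal{O}(|\mathcal{F}|^3)$ operations we can represent any of the following functions.
\begin{itemize}
\item[a)] The restriction of $f$ to the subsets of $\mathcal{F}'\subseteq\mathcal{F}$. Use $c$ and $\ell(L[\mathcal{F}'\,|\,1{:}|\mathcal{F}'|])$.
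\item[b)] The function $f(\mathcal{G}\cup\alpha)$, $\alpha\subseteq\mathcal{F}\setminus\mathcal{G}$, where $\mathcal{G}$ consists of the first $g$ elements of $\mathcal{F}$. Use $c\,\Delta_{0g}(L)$ and $L[g+1{:}|\mathcal{F}|]$.
\item[c)] The same function when $\mathcal{G}$ consists of the last $g$ elements. By \eqref{eq.rev}, pass to $L^\circ$, apply b), and reverse again.
\end{itemize}

Let $w$ be a power of two and $a_0+b_0\le n$. The task $(a_0,b_0,w)$ is to compute $\Omega(\alpha_{ab})$ for $0\le a-a_0\le w$, $0\le b-b_0\le w$ and $a+b\le n$. Its input represents $\Omega(\alpha_{a_0b_0}\cup\alpha)$ on the subsets of
\[
\{x_i:\ a_0<i\le\min(a_0+w,n-b_0)\}\cup\{y_j:\ b_0<j\le\min(b_0+w,n-a_0)\}.
\]
This set has at most $2w$ elements. If $w=1$, the values are read directly.

Otherwise we pass to the tasks $(a_1,b_1,w/2)$ with $a_1\in\{a_0,a_0+w/2\}$, $b_1\in\{b_0,b_0+w/2\}$ and $a_1+b_1\le n$. For each of them, we use a) to retain only the index set of the new task, the $x_i$ with $a_0<i\le a_1$, and the $y_j$ with $b_0<j\le b_1$. By \eqref{eq.order}, these $x_i$ form an initial segment of the retained set, and these $y_j$ form a final segment. So b) and c) produce the input of the new task.

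We start from $(1,G)$ and the task $(0,0,w)$ with $n\le w<2n$. The cost satisfies $T(w)\le4T(w/2)+\mathcal{O}(w^3)$, and so it is $\mathcal{O}(n^3)$. In exact arithmetic, a), b) and c) only select values of the represented function. They therefore do not amplify its relative errors, and each of the $\mathcal{O}(\log n)$ levels adds an error $n^{O(1)}u$. Formulas \eqref{eq.WOm} and \eqref{eq.init} complete the computation.
\end{pf}

\subsection{A factorization of the power}

Let $F,G$ be nonsingular. The set $F\cU\cap G\cB R$ has at most one element, because $\cU\cap R\cB R=\{I\}$. When this element exists, we denote it by $\langle F,G\rangle$. It depends only on $F\cU$ and $G\cB$. By \eqref{eq.tau},
\begin{equation}\label{eq.br}
\langle F,FL\rangle=F\tau(L)\qquad\text{for every $\Delta$STP matrix } L.
\end{equation}

\begin{lem}\label{lem.tri}
Let $F_1$ be nonsingular, $F_2=F_1L_1$ and $F_3=F_2L_2$, where $L_1$ is a nonsingular lower triangular TP matrix and $L_2$ is $\Delta$STP. Then
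\begin{equation}\label{eq.t1}
\langle F_2,F_3\rangle=\langle F_1,F_3\rangle\,(L_1\diamond L_2).
\end{equation}
If $L_1$ is also $\Delta$STP, then
\begin{equation}\label{eq.t2}
\langle F_1,F_2\rangle=\langle F_1,F_3\rangle\,\tau(L_1\diamond L_2).
\end{equation}
\end{lem}
\begin{pf}
Put $N=L_1\diamond L_2$. By \eqref{eq.br} and \eqref{eq.dia},
\[
\langle F_2,F_3\rangle=F_1L_1\tau(L_2)=F_1UN,\qquad U\in\cU.
\]
Since $N$ is lower triangular, $F_1U\in F_3\cB RN^{-1}=F_3\cB R$. Hence $F_1U=\langle F_1,F_3\rangle$, which proves \eqref{eq.t1}. We also have $F_1UN\in F_2\cU$, so $\langle F_1,F_2\rangle=\langle F_1U,F_1UN\rangle$. If $L_1$ is $\Delta$STP, then so is $N$, and \eqref{eq.br} gives \eqref{eq.t2}.
\end{pf}

The following result is the basis of the rest of the paper. Recall that an STP matrix has distinct positive eigenvalues (see \cite{A}).

\begin{thm}\label{th.fact}
Let $A$ be an STP matrix of order $n$ and $t=n-2+\theta$, with $0<\theta<1$. Put
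\[
X=\ell(K_n(A)),\qquad Y=\ell(K_n(A^\sharp))^\sharp,
\]
and let $Q$ be as in Lemma \ref{lem.kry}. Let $C$, $W=W(t)$ and $W'=W(n-1-\theta)$ be the matrices \eqref{eq.WC} formed with the eigenvalues of $A$, in decreasing order. Then there is $U\in\cU$ such that
\begin{equation}\label{eq.main}
A^tU=X\cdot\tau(Q)\cdot\tau\big((WC)\diamond(W'C)\big)\cdot(W\diamond C)\cdot\big(Y\diamond\ell(AX)\big),
\end{equation}
and the five factors on the right are nonsingular TP matrices.
\end{thm}
\begin{pf}
The matrices $A^\sharp$ and $AX$ are STP. Hence $Y$ is a nonsingular lower triangular TP matrix and $\ell(AX)$ is $\Delta$STP. The matrices $Q$, $W$, $W'$ and $C$ are $\Delta$STP by Lemmas \ref{lem.kry} and \ref{lem.W}. So the five factors are defined and TP.

Put $K=K_n(A)$ and
\[
K^-=(e_1,\,-A^{-1}e_1,\,A^{-2}e_1,\,\dots)=SK_n(A^\sharp)S.
\]
Then $X\in K\cU$ and $Y^{-1}\in K^-\cU$. Since $K$ is nonsingular, $e_1$ has a nonzero component along every eigenvector of $A$. We can thus write $A=Z\Lambda Z^{-1}$, where the columns of $Z$ add up to $e_1$. It follows that
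\[
A^sK=Z\Lambda^sV,\qquad A^sK^-=Z\Lambda^sV^-\qquad(s\in\mathbb{R}).
\]
Let $F=Z\ell(V)$. By \eqref{eq.WC}, and because $t+(n-1-\theta)+2=2n-1$,
\[
F\in K\cU,\quad FW\in A^tK^-\cU,\quad FWC\in A^{t+1}K\cU,\quad FWCW'C\in A^{2n-1}K\cU.
\]
We now have four identities:
\begin{align*}
\langle K,A^{2n-1}K\rangle&=X\,\tau(Q),\\
\langle K,A^{t+1}K\rangle&=\langle K,A^{2n-1}K\rangle\,\tau\big((WC)\diamond(W'C)\big),\\
\langle A^tK^-,A^{t+1}K\rangle&=\langle K,A^{t+1}K\rangle\,(W\diamond C),\\
\langle A^t,A^{t+1}K\rangle&=\langle A^tK^-,A^{t+1}K\rangle\,\big(Y\diamond\ell(AX)\big).
\end{align*}
The first is \eqref{eq.br}, since $XQ\in A^{2n-1}K\cU$. The second is \eqref{eq.t2} with $(F_1,L_1,L_2)=(F,WC,W'C)$. The third is \eqref{eq.t1} with $(F,W,C)$. The fourth is \eqref{eq.t1} with $(A^tY^{-1},Y,\ell(AX))$, since $A^t\ell(AX)\in A^{t+1}K\cU$. Finally, $\langle A^t,A^{t+1}K\rangle\in A^t\cU$ by definition, and \eqref{eq.main} follows.
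\end{pf}

\begin{rem}\label{rem.LU}
Let $M$ be the right-hand side of \eqref{eq.main}. Then $\ell(A^t)=\ell(M)$, so $\BD(M)$ contains the pivots and the lower multipliers of $A^t$. Applying the theorem to $A^T$ gives the upper multipliers. In particular $A^t$ is TP, which reproves the sufficiency part of the result of Xie \cite{X} quoted in the introduction.
\end{rem}

\section{Accurate computations with real powers}

Let $A$ and $A'$ be nonsingular TP matrices. We call $A'$ an \emph{$\eta$-perturbation} of $A$ if the entries of $\BD(A')$ and $\BD(A)$ differ by factors $e^{\pm\eta}$. The next result characterizes the well-conditioned exponents.

\begin{thm}\label{th.cond}
Let $n\ge2$ and $t\in\mathbb{R}$.
\begin{itemize}
\item[i)] Suppose that $t$ is an integer or $|t|\ge n-2$. Let $A$ be a nonsingular TP matrix of order $n$ and $A'$ an $\eta$-perturbation of it. Then the minors and the singular values of $(A')^t$ differ from those of $A^t$ by factors $e^{\pm\kappa\eta}$, where $\kappa=n^{O(1)}(1+|t|)$.
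\item[ii)] For any other $t$, and all $\eta,\Gamma>0$, there are an STP matrix $A$ of order $n$ and an $\eta$-perturbation $A'$ of it such that $\|(A')^t\|_2>\Gamma\|A^t\|_2$.
\end{itemize}
\end{thm}
\begin{pf}
i) Replace the zeros of both decompositions by the same $\varepsilon>0$. The power and the singular values are continuous, so it suffices to treat STP matrices. By Lemma \ref{lem.rho} and the identity $A^{-t}=S(A^\sharp)^tS$, it is enough to prove that
\[
\rho(A^t,(A')^t)\le n^{O(1)}(1+t)\,\rho(A,A')\qquad\text{for admissible } t\ge0.
\]
For integers this is Lemma \ref{lem.rho} i). Any other admissible $t$ is a nonnegative integer plus a number in $(n-2,n-1)$, so we may assume that $n-2<t<n-1$.

By Lemmas \ref{lem.rho} iii) and \ref{lem.W}, the matrices $W$, $W'$ and $C$ are Lipschitz functions of $A$ with constant $n^{O(1)}$. The same holds for $X$, $Y$ and $Q$ by Lemma \ref{lem.kry}. The right-hand side of \eqref{eq.main} is obtained from these matrices and $A$ by a bounded number of stable maps. Remark \ref{rem.LU} and Lemma \ref{lem.rho} give the desired bound.

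ii) Let $s=|t|$ and $k=\lfloor s\rfloor+3$, so that $k\le n$. Let $B(\mathbf{m})$ be the matrix \eqref{eq.BD} of order $k$ with multipliers $\mathbf{m}$, and let $\varphi(\mathbf{m})$ be the $(k,1)$ entry of $B(\mathbf{m})^t$. This is a polynomial in $\mathbf{m}$.

Let $N$ be the lower shift matrix of order $k$. Both $I+N$ and $(I-N)^{-1}$ are TP. Up to order and a common sign, the values of $\varphi$ at these two matrices are
\[
\binom{s}{k-1}<0\qquad\text{and}\qquad\binom{s+k-2}{k-1}>0.
\]
Hence $\varphi$ takes both signs on the open positive orthant, and it vanishes at some $\mathbf{m}$ with positive entries. Since $\varphi$ is a nonzero polynomial, there is $\mathbf{m}'$, differing from $\mathbf{m}$ by factors $e^{\pm\eta}$, with $\varphi(\mathbf{m}')\ne0$.

Multiplying all multipliers by $\omega$ multiplies the $(i,j)$ entry of the power by $\omega^{i-j}$. As $\omega\to\infty$,
\[
\|B(\omega\mathbf{m})^t\|_2=\mathcal{O}(\omega^{k-2}),\qquad
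\|B(\omega\mathbf{m}')^t\|_2\ge|\varphi(\mathbf{m}')|\,\omega^{k-1}.
\]
For large $\omega$, the direct sums of these two matrices with $I_{n-k}$ satisfy the required inequality. It persists when the zeros of both decompositions are replaced by a sufficiently small $\varepsilon>0$.
\end{pf}

In case ii), no algorithm can guarantee even the order of magnitude of $\|A^t\|_2$ from a decomposition known only with HRA. Above the threshold, we have the following result.

\begin{thm}\label{th.alg}
Let $A$ be a nonsingular TP matrix of order $n$. Let $t\ge n-2$ satisfy $2^\nu t\in\mathbb{Z}$ for an integer $\nu\ge0$. Suppose that the entries of $\BD(A)$ and the eigenvalues of $A$ are known up to factors $e^{\pm\eta}$. Then $\BD(A^t)$ can be computed with
\[
\mathcal{O}\big(n^3(\nu+\log(t+2))\big)
\]
subtraction-free operations and $\mathcal{O}(\nu n)$ square roots. Its entries, and the minors of the matrix that it represents, are correct up to factors $e^{\pm E}$, where
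\[
E=n^{O(1)}\big((1+t)\eta+(1+t+\nu)u\big).
\]
\end{thm}
\begin{pf}
By Theorem \ref{th.cond} and Lemma \ref{lem.rho}, we may assume that $\BD(A)$ is exact and that the eigenvalues are known up to factors $e^{\pm n^{O(1)}\eta}$. Binary powering computes $\BD(A^k)$ with error $kn^{O(1)}u$, by Lemmas \ref{lem.rho} i) and \ref{lem.stable}. So it remains to treat $t=n-2+\theta$ with $0<\theta<1$.

Assume first that $A$ is STP. The algorithm has four steps.
\begin{itemize}
\item[1.] From the given eigenvalues, compute $\BD(C)$ by \eqref{eq.Wmin} and \eqref{eq.init}. Compute $\BD(W)$ and $\BD(W')$ by Lemma \ref{lem.Walg}.
\item[2.] Compute $\BD(X)$, $\BD(Y)$ and $\BD(Q)$ by Lemmas \ref{lem.stable} and \ref{lem.kry}.
\item[3.] Evaluate the right-hand side of \eqref{eq.main} by Lemma \ref{lem.stable}. Keep its pivots and lower multipliers.
\item[4.] Repeat steps 2 and 3 for $A^T$ to obtain the upper multipliers.
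\end{itemize}
By Lemmas \ref{lem.W} and \ref{lem.Walg}, step 1 has error $n^{O(1)}(\eta+\nu u)$. Step 2 has error $n^{O(1)}u$. Step 3 is a bounded composition of stable maps. Remark \ref{rem.LU} and Lemma \ref{lem.rho} now give the error bound. The total cost is $\mathcal{O}(n^3(\nu+\log n))$, and $n<t+2$.

For a general $A$, let $A_\varepsilon$ be the STP matrix obtained by replacing the zeros of $\BD(A)$ by $\varepsilon$. Perform step 1 with the given eigenvalues of $A$, which may coincide. The eigenvalues of $A_\varepsilon$ tend to those of $A$. So, by Lemma \ref{lem.W}, the results approximate the spectral factors of $A_\varepsilon$ with error $n^{O(1)}(\eta+\nu u)+o(1)$. Steps 2--4 are subtraction-free, their error bounds do not depend on $\varepsilon$, and $A_\varepsilon^t\to A^t$. Lemma \ref{lem.eps} completes the proof.
\end{pf}

\begin{cor}\label{cor.HRA}
Let $A$ be a nonsingular TP matrix of order $n$ whose bidiagonal decomposition is known with HRA. Let $t\ge n-2$ have a finite binary expansion. Then $\BD(A^t)$, and the entries and singular values of $A^t$ and $A^{-t}$, can be computed with HRA. So can the solution of $A^tx=b$ when $b$ has alternating signs.
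\end{cor}
\begin{pf}
The algorithm of \cite{K1} computes the eigenvalues of $A$ with HRA, so Theorem \ref{th.alg} applies. The entries of $A^t$ are obtained by multiplying its nonnegative factors. The other quantities are obtained from $\BD(A^t)$ with the algorithms of \cite{K1,K2}.
\end{pf}

\section{Examples}\label{sec.ex}

The calculations in this section are exact. No floating point experiments are reported.

\subsection{Square roots of orders two and three}

Let $A=\left(\begin{smallmatrix}2&1\\2&3\end{smallmatrix}\right)$, with eigenvalues $4$ and $1$, and let $t=1/2$. Then
\[
W=W'=\begin{pmatrix}2&0\\1/3&1/4\end{pmatrix},\qquad C=\begin{pmatrix}4&0\\4&4\end{pmatrix}.
\]
The right-hand side of \eqref{eq.main} is
\[
\begin{pmatrix}1&0\\0&2\end{pmatrix}
\begin{pmatrix}1&22/21\\0&1\end{pmatrix}
\begin{pmatrix}1&8/21\\0&1\end{pmatrix}
\begin{pmatrix}6/7&0\\1/3&7/12\end{pmatrix}
\begin{pmatrix}1&0\\0&2\end{pmatrix}
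=\frac13\begin{pmatrix}4&5\\2&7\end{pmatrix}.
\]
This equals $A^{1/2}\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, where $A^{1/2}=\frac13\left(\begin{smallmatrix}4&1\\2&5\end{smallmatrix}\right)$.

For $n=3$, the exponent $1/2$ lies below the threshold. The matrix $B$ given by \eqref{eq.BD} satisfies
\[
(B^{1/2})_{31}=m_{21}(3m_{31}-m_{32})/8.
\]
When the multipliers are large, the cancellation in this entry affects the norm, as in Theorem \ref{th.cond} ii).

\subsection{Generalized Pascal and lattice path matrices}

The matrix $P_{m,\lambda}[x]$ of \cite{DOP} is lower triangular of order $n=m+1$, with entries
\[
\binom{i-1}{j-1}\prod_{k=0}^{i-j-1}(x+k\lambda),\qquad i\ge j.
\]
Let $H$ have subdiagonal $1,2,\dots,m$ and zeros elsewhere. For $\lambda\ne0$, the binomial series gives
\[
P_{m,\lambda}[x]=(I-\lambda H)^{-x/\lambda}=A^{x/|\lambda|}.
\]
Here $A$ is the TP matrix $I+|\lambda|H$ if $\lambda<0$, and $(I-\lambda H)^{-1}$ if $\lambda>0$. So the range of total positivity found in \cite{DOP} consists exactly of the nonnegative exponents of Theorem \ref{th.cond} i). For this special family, the explicit formulas of \cite{DOP} also cover the exponents below the threshold, which our method does not reach.

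The lattice path matrix $Lp_m(\alpha,\beta,\gamma)$ has order $m+1$. If $\alpha,\beta>0$ and $\gamma\ge0$, it is STP and its bidiagonal decomposition is known with HRA \cite{DOP}. Corollary \ref{cor.HRA} therefore applies to all its powers with binary floating point exponent $t\ge m-1$. This includes those powers of the symmetric Pascal matrix.

\section{Conclusions}

The bidiagonal decomposition of a nonsingular TP matrix of order $n$ determines the minors and singular values of $A^t$ to high relative accuracy, uniformly in $A$, precisely when $t$ is an integer or $|t|\ge n-2$. For binary floating point exponents $t\ge n-2$, the decomposition of $A^t$ can be computed with HRA, with $\mathcal{O}(n^3)$ operations per binary digit of $t$ once the eigenvalues are available. These powers can thus be added to the accurate operations of \cite{K1,K2}. The result applies to every family of nonsingular TP matrices whose decomposition is known with HRA. The polynomial factors in our bounds come from worst-case estimates, and their best possible degree remains to be determined.

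\end{document}
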